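# Forgetting the Forward Pass: Tight Bias Bounds for Differentiating LP-SparseMAP from Recent Active Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-SparseMAP turns a factor graph into a differentiable layer. Its forward pass runs $T$ iterations of ADMM, and its backward pass reads only the final active set. We determine how accurate such a backward pass can be. We assume a fixed step size and exact local solves, and measure the bias of a directional derivative averaged along a segment of scores. We allow any bounded rule that sees the factor graph and the last $K$ active sets, but not the scores.

When the initial distance to an ADMM fixed point is at most a large constant times the segment length, the best worst-case bias is $\frac12\sqrt{1-K/T}$, up to an arbitrarily small error for large $T$. In particular, no rule based on the final active set improves on the constant Jacobian guess $I/2$. The hard instances have fractional structures and only $O(\log T)$ constraints, so they separate implicit differentiation from unrolling exponentially, in favor of unrolling. For the original implicit Jacobian, XOR factors already give such a separation. Finally, damping the forward pass restores a bias of $\widetilde O(T^{-1/2})$ from the final active set alone.

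## 1 Introduction

Structured hidden layers let a neural network infer trees, alignments or logical assignments as part of its computation. Evaluating such a layer means solving an optimization problem, and training it means differentiating the solution. One option is to **unroll** the solver and apply the chain rule to every iteration. Another is **implicit differentiation**, which linearizes the optimality conditions at the last iterate.

LP-SparseMAP (Niculae & Martins, 2020) takes the second route for arbitrary factor graphs. Its backward pass combines the local Jacobians left by the last ADMM iteration, and its authors stress that the earlier iterations can be discarded. Their Jacobian formula concerns the exact solution, whereas their forward guarantee is a sublinear rate. It is natural to seek a matching rate for the gradient, perhaps after regularizing the backward pass or keeping a few more iterations. The theory of contractive solvers encourages this hope (Shaban et al., 2019; Grazzi et al., 2024).

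We show that no such rate exists, even for the *average* gradient. We consider every bounded backward pass that reads the last $K$ of $T$ active sets, without access to the scores. Our results assume a fixed step size and exact local solves.

- We give a pass with bias at most $\frac12\sqrt{1-K/T}+O(T^{-1/2})$. Beyond the step size, the second term depends only on the initial distance to a fixed point, relative to the length of the averaging segment (Proposition 1).
- We give graphs of XOR factors on which the converged LP-SparseMAP backward pass returns zero for exponentially many values of $T$, although the true derivative is at least $1/2$ (Proposition 2).
- Our main result is that **the bound $\frac12\sqrt{1-K/T}$ is optimal, including its constant**. This holds already for two polytope factors of size $O(\log T)$ with bounded scores (Proposition 3). Vanishing worst-case bias therefore requires $K=(1-o(1))T$.
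- We show that damping the *forward* pass makes the final active set sufficient (Proposition 4).

## 2 Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean. The number of factors covering variable $i$ is $\deg(i)\ge1$. The matrix $C_f$ selects the $d_f$ variables of factor $f$. Stacking these matrices and dividing column $i$ by $\sqrt{\deg(i)}$ gives $\widetilde C$. Then $\widetilde C^\top\widetilde C=I$, and $\Pi=\widetilde C\widetilde C^\top$ is an orthogonal projector.

### 2.2 LP-SparseMAP

A factor is a polytope $\mathcal M_f$, whose vertices $\mathcal Y_f$ are its *structures*. A point of $\mathcal M_f$ assigns values in $[0,1]$ to the covered variables. It also assigns values $\nu_f$ to *additionals*, which are scored but not regularized. The output $\mu^\star(\eta)$ of the layer solves

$$
\min_{\mu,\nu}\ \tfrac12\|\mu-\eta\|^2-\sum_f\langle\eta_{f,N},\nu_f\rangle
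\quad\text{subject to}\quad (C_f\mu,\nu_f)\in\mathcal M_f\ \text{ for all } f. \tag{1}
$$

We assume feasibility, and refer to negated additional scores as *costs*. The map $\mu^\star$ is the proximal map of a polyhedral convex function. It is therefore 1-Lipschitz and piecewise affine, and its Jacobian $J$ is an orthogonal projector wherever it exists.

**Forward pass.** Let $v$ stack the factors' copies of their variables, scaled by $\deg^{-1/2}$. Let $F(v)$ be the least total cost of realizing these copies, or $+\infty$ if they are infeasible. For a step size $\gamma>0$, the forward pass is

$$
\begin{aligned}
v_t&=\arg\min_v\ F(v)+\tfrac12\|v-\widetilde C\eta\|^2+\tfrac\gamma2\|v-z_{t-1}\|^2,\\
z_t&=(I-\Pi)(z_{t-1}-v_t)+\Pi v_t,\qquad \mu_t=\widetilde C^\top v_t .
\end{aligned}\tag{2}
$$

It starts at $z_0=\widetilde C\mu_0$, where $\mu_{0,i}=1/\deg(i)$, and runs for $T$ iterations. This is Algorithm 1 of Niculae & Martins (2020) in the variable $z=\widetilde C\mu-\lambda/\gamma$, with the standard ADMM sign in the update of $\lambda$. We write $z_t=\Phi(z_{t-1})$. At a fixed point of $\Phi$, we have $v=\widetilde C\mu^\star$.

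**Active sets.** Each factor returns its solution as a combination of structures with positive weights. The *active set* $S_t$ lists these structures for all factors. A local solution is also optimal over the affine hull of its structures, so

$$
v_t=\tfrac1{1+\gamma}P_{S_t}(\widetilde C\eta+\gamma z_{t-1})+o_{S_t}. \tag{3}
$$

Here $P_S$ is the orthogonal projector onto the directions of these affine hulls in $v$-space. It is the block-diagonal matrix of local Jacobians. For a given graph and step size, the offset $o_S$ depends only on $S$ and the costs.

**Backward pass.** Given a vector $\mathbf d$, the original backward pass computes $(\widetilde C^\top P_{S_T}\widetilde C)^k\mathbf d$. As $k\to\infty$, this converges to the projection of $\mathbf d$ onto $\{\mathbf d':\widetilde C\mathbf d'\in\operatorname{range}P_{S_T}\}$. We call this projector the *implicit Jacobian*.

## 3 Backward passes with a window

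### 3.1 Model

A **$K$-window backward pass** receives the factor graph, $\gamma$, $T$, a unit vector $\mathbf d$, and the active sets $S_{T-K+1},\dots,S_T$. It returns an estimate $g$ of $J\mathbf d$ with $\|g\|\le1$. It may be randomized, and its running time is unrestricted.

The original backward pass is an example with $K=1$, for any number $k$ of iterations. The scores are withheld because a pass that knew them could rerun the solver.

A **test** consists of a factor graph, its costs, a unit vector $\mathbf d$, and random scores $\eta=\eta_0+r\mathbf d$, with $r$ uniform on $[0,L]$. Its **radius** $R$ is the supremum over $r$ of the distance from $z_0$ to the fixed points of $\Phi$. This is the usual constant in sublinear rates for ADMM. The **bias** of a pass on the test is

$$
\big\|\mathbb E g-\mathbb E J\mathbf d\big\|
=\Big\|\mathbb E g-\frac{\mu^\star(\eta_0+L\mathbf d)-\mu^\star(\eta_0)}{L}\Big\|. \tag{4}
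$$

Bias is a lenient criterion, since errors on different inputs may cancel. A lower bound on it also bounds $\mathbb E\|g-J\mathbf d\|$ from below. The constant answer $g=\mathbf d/2$ always has bias at most $1/2$.

### 3.2 Upper bound

We use a form of the standard energy inequality for Douglas–Rachford splitting (Lions & Mercier, 1979).

**Lemma 1.** *Let $z^+=(I-\Pi)(z-v)+\Pi v$, and suppose $\langle v,\mathbf e+\gamma z-(1+\gamma)v\rangle\ge0$. Then*

$$
\tfrac\gamma2\|z^+\|^2+\|v-\mathbf e/2\|^2\le\tfrac\gamma2\|z\|^2+\tfrac14\|\mathbf e\|^2. \tag{5}
$$

*Proof.* We have $\|z^+\|^2\le\|z-v\|^2+\|v\|^2=\|z\|^2-2\langle v,z-v\rangle$. The hypothesis says that $\gamma\langle v,z-v\rangle\ge\|v\|^2-\langle\mathbf e,v\rangle$. ∎

By monotonicity of $\partial F$, the lemma applies with $\mathbf e=0$ to the difference of two runs with the same scores. Hence $\Phi$ is nonexpansive, and comparison with the nearest fixed point gives

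$$
\sum_{t\ge1}\|\mu_t-\mu^\star\|^2\le\gamma R^2/2. \tag{6}
$$

Now put $\mathbf e=\widetilde C\mathbf d$ and $t_0=T-K$. Starting from $\hat z_{t_0}=0$, run

$$
\hat v_t=\tfrac1{1+\gamma}P_{S_t}(\mathbf e+\gamma\hat z_{t-1}),\qquad
\hat z_t=(I-\Pi)(\hat z_{t-1}-\hat v_t)+\Pi\hat v_t. \tag{7}
$$

Average the results, substituting $\mathbf d/2$ for each forgotten iteration:

$$
g=\frac1T\Big(\frac{t_0}{2}\,\mathbf d+\sum_{t=t_0+1}^T\widetilde C^\top\hat v_t\Big). \tag{8}
$$

**Proposition 1.** *Eq. 8 defines a $K$-window backward pass. On every test, its bias is at most*

$$
\frac12\sqrt{1-\frac KT}+\frac RL\sqrt{\frac{2\gamma}T}.
$$

*Proof.* Since $P_{S_t}$ is an orthogonal projector, (7) satisfies the hypothesis of Lemma 1 with equality. Summing (5) gives $\sum_t\|\hat v_t-\mathbf e/2\|^2\le K/4$. Thus $\|g-\mathbf d/2\|\le1/2$, and $\|g\|\le1$.

The iterates are continuous in $r$. By (3), they are selected from finitely many affine functions of $r$, one for each history of active sets. Except at finitely many $r$, their derivatives $(\dot v_t,\dot z_t)$ therefore obey (7), started from $\dot z_0=0$.

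Apply Lemma 1 to these derivatives up to time $t_0$. After $t_0$, apply it with $\mathbf e=0$ to their difference from $(\hat v_t,\hat z_t)$. This gives

$$
\sum_{t\le t_0}\|\dot v_t-\mathbf e/2\|^2+\tfrac\gamma2\|\dot z_{t_0}\|^2\le\frac{t_0}4,
\qquad
\sum_{t>t_0}\|\dot v_t-\hat v_t\|^2\le\tfrac\gamma2\|\dot z_{t_0}\|^2 .
$$

Let $\bar\mu=\frac1T\sum_{t=1}^T\mu_t$. Adding the inequalities and applying Cauchy–Schwarz gives $\|d\bar\mu/dr-g\|\le\frac12\sqrt{t_0/T}$. The mean of $d\bar\mu/dr$ is the increment of $\bar\mu$ divided by $L$. By (6), $\|\bar\mu-\mu^\star\|\le R\sqrt{\gamma/(2T)}$ at both endpoints, and the claim follows from (4). ∎

## 4 Lower bounds

### 4.1 The implicit Jacobian on logic factors

We begin with the original rule, using only XOR factors with negated inputs.

**Proposition 2.** *Fix $\gamma>0$. For all large $n$, there is a test with $2n+2$ variables, XOR factors of arity at most three, $L=1$ and $R=O(n)$, with the following property. For all its scores and all $T\le2^n$, the implicit Jacobian is zero, whereas $\langle\mathbf d,J\mathbf d\rangle\ge1/2$.*

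The proof is in App. B. On the same test, Proposition 1 with $K=T$ gives bias at most $\varepsilon$ after $O(n^2/\varepsilon^2)$ iterations.

This example defeats one rule. It leaves open whether early stopping, regularization or a longer window could help.

### 4.2 Arbitrary backward passes

**Proposition 3 (main result).** *For all $\gamma,\varepsilon>0$, there is a constant $\Gamma$ such that the following holds for all $T\ge\Gamma$ and $K\in[T]$. There is a graph with five variables and two factors, described by at most $\Gamma\log T$ additionals and linear constraints. It carries two tests with $L\ge1$, $R\le\Gamma$ and all scores in $[-\Gamma,\Gamma]$. Every $K$-window backward pass has bias at least*

$$
\frac12\sqrt{1-\frac KT}-\varepsilon
$$

*on one of these two tests.*

The proof is in App. C, and its mechanism is as follows. One variable moves along a polygon with many tiny edges. Its position within an edge creates a small disagreement between the two factors, in a direction $b(\tau)\in\mathbb R^2$ that depends on the time $\tau=t/T$. The multipliers accumulate this disagreement, in proportion to $B(\tau)=\int_0^\tau b$. They push back with stiffness $\langle b,B\rangle$.

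A layer of slope $p$ requires stiffness $h=1/p-1$, that is, $\|B(\tau)\|^2=2h\tau$. The active sets in the window reveal the velocity $b$, but not the position $B$. We therefore grow two circles of radii $\sqrt{2h_\pm\tau}$ around different centers and follow an intersection point. Seen from the two centers, this point has the same velocity but produces different slopes. For slopes $(1\pm\kappa)/2$, the circles can intersect throughout $[\alpha,1]$ exactly when $\kappa\le\sqrt\alpha$.

Propositions 1 and 3 together determine the minimax bias.

**Corollary 3.1.** *Fix $\gamma>0$. Let $\mathcal B(T,K,\varrho)$ be the infimum, over $K$-window passes, of the worst bias on tests with $R/L\le\varrho$. Then*

$$
\lim_{\varrho\to\infty}\ \limsup_{T\to\infty}\ \max_{K\in[T]}\Big|\mathcal B(T,K,\varrho)-\tfrac12\sqrt{1-K/T}\Big|=0 .
$$

For example, keeping the second half of the run leaves a worst-case bias of about $0.35$. Forgetting only the first one percent leaves $0.05$.

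For $K=1$, a graph of size $n$ forces bias close to $1/2$ at an iteration count $2^{\Omega(n)}$. On the same tests, averaged full unrolling has bias at most $\varepsilon$ once $T\ge2\gamma\Gamma^2/\varepsilon^2$, regardless of $n$.

The structures in Proposition 3 have fractional coordinates. They can be made binary if we give up the size bound (App. D).

**Corollary 3.2.** *Suppose each factor reports all structures of the smallest face containing its solution. Then Corollary 3.1 also holds over graphs whose structures assign only the values $0$ and $1$ to variables.*

## 5 Damping the forward pass

The lower bound exploits information that the multipliers retain from early iterations. We can make the solver discard this information by running

$$
z_t=(1-\beta)\,\Phi(z_{t-1})+\beta z_0 .
$$

The corresponding backward pass solves the linear system

$$
\dot v=\tfrac1{1+\gamma}P_{S_T}(\widetilde C\mathbf d+\gamma\dot z),\qquad
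\dot z=(1-\beta)\big[(I-\Pi)(\dot z-\dot v)+\Pi\dot v\big],
$$

and returns $g=\widetilde C^\top\dot v$. This system is the fixed-point equation of a contraction, and it uses only the final local Jacobians.

**Proposition 4.** *Let $Q=\prod_f|\mathcal Y_f|^{d_f+1}$ and $T\ge2$, and suppose $\beta=2\log(QT)/T<1$. Then $\|g\|\le1$, and on every test the bias is at most*

$$
\frac RL\left(2\sqrt{\frac{\gamma\log(QT)}T}+\frac8T\right).
$$

The proof is in App. E. The number of structures enters only through its logarithm. On the graphs of Proposition 3, $\log Q=O(\log T)$.

## 6 Related work

**Implicit and unrolled differentiation.** The closest results assume a contractive iteration. Bolte et al. (2022) prove convergence of unrolled derivatives for nonsmooth contractions. Grazzi et al. (2024) give linear rates for both approaches in the piecewise smooth case, with the smaller bound for implicit differentiation. Their bounds contain an extra term caused by iterates outside an instance-dependent neighborhood of the solution. ADMM for (1) is in general only nonexpansive, and we show that the comparison can then reverse by an exponential factor. Integrating an unrolled derivative, as in Proposition 1, is related to the weak differentiation of Deledalle et al. (2014).

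**Truncation.** Shaban et al. (2019) show that the truncation error decays geometrically in $K$ for gradient descent on smooth, strongly convex problems. Mehmood et al. (2026) show that dropping early iterations can help for smooth contractions. Liu et al. (2026) treat a primal–dual solver under a locally fixed active set. These works analyze particular estimators. We know of no earlier lower bound covering all rules based on a window of active sets.

**Active-set identification.** ADMM identifies the active constraints in finite time under suitable regularity (Liang et al., 2017; Díaz et al., 2026). Its state can also drift slowly for a long time (Kang & Yang, 2026). Both of our constructions use this known drift, and the main one uses it as a clock.

**Borrowed techniques.** Describing exponentially many edges by repeated folding goes back at least to Ben-Tal & Nemirovski (2001). Our folding cost is a version of Yarotsky's (2017) approximation of the square, and Li et al. (2026) use folding for hardness results on parametric quadratic programs. Comparing two indistinguishable instances is Le Cam's two-point method. The damped iteration is the regularization of Browder (1967). For a penalty approach to differentiating quadratic programs, see Linghu et al. (2026).

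## 7 Conclusions

For fixed-step LP-SparseMAP with exact local solves, forgetting the active sets of the first $\alpha T$ iterations costs a worst-case bias of $\sqrt\alpha/2$, in the limit of Corollary 3.1. No processing of the remaining active sets avoids this cost, but damping the forward pass does.

The lower bound concerns information, so it does not restrict checkpointing or other recomputation from the scores. It also says nothing about typical instances. Whether Proposition 3 holds for graphs of size $O(\log T)$ built only from logic factors remains open.

# Supplementary Material

## A Local optimality conditions

In Apps. B and C, we undo the degree scaling. Factor $f$ then holds a copy $v_{f,i}$ and a state $z_{f,i}$ for each of its variables, and $\Pi$ averages over the copies of each variable. Degrees are at most three, so norms change by bounded factors.

The *force* on a copy is the negative gradient of the quadratic part of the subproblem:

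$$
\phi_{f,i}=\frac{\eta_i+\gamma z_{f,i}-(1+\gamma)v_{f,i}}{\deg(i)}. \tag{9}
$$

A feasible point solves the subproblem of $f$ if and only if it minimizes the *linearization*, $\text{cost}-\langle\phi_f,\cdot\rangle$, over $\mathcal M_f$. By convexity, every other solution minimizes the same linearization.

We construct fixed points as follows. Suppose all copies agree with $\mu$ and minimize the linearizations for some forces satisfying the *balance equations* $\sum_f\phi_{f,i}=\eta_i-\mu_i$. Solve (9) for $z$. The states of variable $i$ then average to $\mu_i$, so $z$ is a fixed point of (2).

## B Proof of Proposition 2

**Construction.** Take variables $x_0,\dots,x_n$, $x'_1,\dots,x'_n$ and $w$. For $k\in[n]$, add the factors $\mathsf{XOR}(\neg x_{k-1},x_k,x'_k)$ and $\mathsf{XOR}(\neg x_k,x'_k)$. Add a last factor $Z=\mathsf{XOR}(\neg x_n,w)$.

These impose $x_k=x'_k=2^{-k}x_0$ and $w=x_n$. The feasible set is thus $\{x_0\mathbf r:x_0\in[0,1]\}$, where $\|\mathbf r\|^2=(5+4^{-n})/3\le2$.

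Give $x_0$ a score $\eta\in[\frac12,\frac32]$, give $w$ the score $-n$, and set the other scores to zero. Let $\mathbf d$ be the direction of $x_0$. For large $n$, we have $x_0^\star=(\eta-n2^{-n})/\|\mathbf r\|^2\in(0,1)$. Its derivative is at least $1/2$.

**Radius.** Assign forces $A_k(-1,1,1)$ and $B_k(1,-1)$ to the two factors at level $k$, and $A_{n+1}(-1,1)$ to $Z$. Each is orthogonal to the affine hull of its factor, so every feasible point minimizes the linearization. The balance equations are

$$
A_k=\tfrac12A_{k+1}-x_k,\qquad B_k=\tfrac12A_{k+1},\qquad A_1=x_0-\eta,\qquad A_{n+1}=-n-w .
$$

They hold at the optimum, with a force vector of norm $O(n)$. Hence $R=O(n)$.

**A modified run.** Replace $Z$ by the single structure $x_n=w=0$. Put $A_{n+1}=0$ and solve the first three balance equations with $x_k=x_k'=2^{-k}x_0$. This gives $x_0\in(0,1)$ and forces of size $O(1)$.

Define $\hat z$ from these values by (9) on all copies of the $x_k$ and $x'_k$, and put $\hat z_w=0$. Then $\|\hat z\|=O(\sqrt n)$. At $\hat z$, the local solutions $\hat v$ equal $\Pi\hat z$, except that $Z$'s copy of $x_n$ differs by at most $2^{-n}$. One iteration moves $\hat z$ by $(2\Pi-I)(\hat v-\Pi\hat z)$, which has norm at most $2^{-n}$. By nonexpansiveness, the modified run satisfies

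$$
\|z_t-\hat z\|\le\|z_0-\hat z\|+t2^{-n}=O(\sqrt n)\qquad(t\le2^n).
$$

**The actual run.** At any of these states, the subproblem of the original factor $Z$ has derivative $n-O(\sqrt n)>0$ at the endpoint $x_n=w=0$ of its segment. That endpoint is therefore its solution. By induction, the two runs coincide for $2^n$ iterations.

Throughout this time, the local Jacobian of $Z$ is zero. If $\widetilde C\mathbf d'\in\operatorname{range}P_{S_T}$, then $\mathbf d'$ is a multiple of $\mathbf r$ whose $x_n$-coordinate vanishes. Hence $\mathbf d'=0$. ∎

## C Proof of Proposition 3

We take $\varepsilon<1$ and prove the bound with $3\varepsilon$ in place of $\varepsilon$. It is vacuous if $\sqrt{1-K/T}\le2\varepsilon$. Otherwise, choose $(\alpha,\kappa)$ from a finite list depending only on $\varepsilon$, such that

$$
0<\kappa<\sqrt\alpha,\qquad\alpha\le1-K/T,\qquad\kappa\ge\sqrt{1-K/T}-2\varepsilon .
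$$

It suffices to treat one such pair. Put $p_\pm=(1\pm\kappa)/2$ and $h_\pm=1/p_\pm-1$. The two tests are indexed by $\pm$, and we omit this index in statements that hold for both.

We choose, in this order, two schedules, a small $\delta>0$, a large integer $N$, and a large $T$. Constants in $O(\cdot)$ do not depend on $T$.

### C.1 Two schedules

**Lemma 2.** *There exist $\tau_0\in(0,\alpha/3)$, bounded piecewise continuous functions $b_\pm:[0,1]\to\mathbb R^2$, and continuous functions $c_\pm:[0,1]\to[0,\infty)$ such that*

$$
c_\pm(\tau)^2+\Big\langle b_\pm(\tau),\int_0^\tau b_\pm\Big\rangle=h_\pm\qquad\text{for all }\tau. \tag{10}
$$

*Moreover, $b_\pm=0$ on $[0,\tau_0]$, and $(b_+,c_+)=(b_-,c_-)$ on $(\alpha,1]$.*

*Proof.* Choose $\tau_0<\alpha/3$ small enough that $\kappa^2(1-2\tau_0)<\alpha-2\tau_0$. Define

$$
\chi(\tau)=\operatorname{clip}_{[0,1]}\frac{\tau-\tau_0}{2\tau_0},\qquad\psi(\tau)=\Big(\int_0^\tau\chi\Big)^{1/2}.
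$$

Then $\psi$ vanishes on $[0,\tau_0]$, is affine on $[\tau_0,3\tau_0]$, and equals $\sqrt{\tau-2\tau_0}$ afterwards.

Let $\rho_\pm=\sqrt{2h_\pm}$. Since $\rho_-/\rho_+=(1+\kappa)/(1-\kappa)$, we have $\rho_--\rho_+=\kappa(\rho_-+\rho_+)$. We can therefore choose $\ell$ with

$$
(\rho_--\rho_+)\,\psi(1)<\ell<(\rho_-+\rho_+)\,\psi(\alpha).
$$

Take points $O_\pm\in\mathbb R^2$ at distance $\ell$. For every $\tau\in[\alpha,1]$, the circles with centers $O_\pm$ and radii $\rho_\pm\psi(\tau)$ cross transversally. Their intersection $X(\tau)$ on a fixed side of the line $O_+O_-$ is smooth in $\tau$. Set

$$
B_\pm(\tau)=\begin{cases}\dfrac{\psi(\tau)}{\psi(\alpha)}\,\big(X(\alpha)-O_\pm\big),&\tau\le\alpha,\\[2mm]X(\tau)-O_\pm,&\tau\ge\alpha.\end{cases}
$$

Let $b_\pm$ be the left derivative of $B_\pm$, with $b_\pm(0)=0$, and let $c_\pm=\sqrt{h_\pm(1-\chi)}$. Differentiating $\|B_\pm\|^2=2h_\pm\psi^2$ gives $\langle b_\pm,B_\pm\rangle=h_\pm\chi$, which is (10). On $(\alpha,1]$, we have $b_\pm=X'$ and $c_\pm=0$. ∎

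Divide the iterations into $N$ phases, with iteration $t$ in phase $j(t)=\lceil Nt/T\rceil$. Write $b_t=b(j(t)/N)$ and $c_t=c(j(t)/N)$. Uniform continuity of $c$ and convergence of Riemann sums give, for large $N$ and then all large $T$,

$$
|c_t-c_{t-1}|<\delta,\qquad\Big|c_t^2+\frac1T\sum_{i=1}^{t-2}\langle b_t,b_i\rangle-h\Big|<\delta\qquad(2\le t\le T). \tag{11}
$$

We also take $N\ge2/\tau_0$. Then $b_t=0$ and $c_t=\sqrt h$ for $t\le t_1:=\lfloor\tau_0T/2\rfloor$.

### C.2 The factor graph

Subtract $1/2$ from all variables, states and variable scores. This leaves the form of (2) unchanged. Variables of degree one now start at $1/2$, and those of degree two start at $0$. Let

$$
m=\lceil4\log_2T\rceil,\qquad a_k=2^{-k-1},\qquad a=a_m\le T^{-4},\qquad\theta=2/\sqrt{\gamma T}.
$$

The variables are $x$, $s$, $y=(y^{(1)},y^{(2)})$ and $q$.

**Anchor factor.** This factor covers $(y,q)$ and has the single structure $y=0$, $q=1/T$.

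**Main factor.** This factor covers all five variables. Its additionals are $u_1,\dots,u_m$ and a probability vector $\pi$ on a list $\Omega$ of labelled points. Writing $u_0=x$ and $w=u_m$, its constraints are

$$
|u_k|\le\tfrac12\quad(0\le k\le m),\qquad u_k\ge|u_{k-1}|-a_k\quad(k\in[m]), \tag{12}
$$

$$
(w,s,y,q)=\sum_{\omega\in\Omega}\pi_\omega\,(w_\omega,s_\omega,y_\omega,q_\omega). \tag{13}
$$

The list $\Omega$ has two kinds of points.

- For $j\in[N]$, the *mode* $(j,\pm)$ consists of the two points
$$\big(w,\ w\,c_\pm(j/N),\ w\,\theta b_\pm(j/N),\ j/T^2\big),\qquad w\in\{-a,a\}.$$
For $j>\alpha N$, the modes $(j,+)$ and $(j,-)$ coincide and are listed only once.
- The eight *corners* are $(0,0,y,q)$ with $(y,q)\in\{-\frac12,\frac12\}^3$.

For large $T$, all coordinates lie in $[-\frac12,\frac12]$. Every feasible point has $|w|\le a$. There are $O(m+N)=O(\log T)$ additionals and constraints.

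**The two tests.** In test $\pm$, the additional $u_k$ has cost $h_\pm a_k$. Both points of mode $(j,\pm)$ have a cost $e_j$, defined below. All other points of $\Omega$ have cost $1+\gamma$.

The score $\eta$ of $x$ is uniform on $[-\frac{1+h_\pm}2,\frac{1+h_\pm}2]$, and the other variable scores are zero. Thus $L=1+h_\pm\ge1$, and $\mathbf d$ is the direction of $x$.

### C.3 The clock

Let $x_t,s_t,y_t,q_t,w_t$ be the main factor's values at iteration $t$. By (2), the state of a degree-one variable is its previous value. Consider a degree-two variable with anchor value $v^\circ$ and main-factor values $v_1,v_2,\dots$. By induction, its main-factor state before iteration $t\ge2$ is $v^\circ+\frac12\sum_{i=1}^{t-2}(v^\circ-v_i)$. The forces in the main factor are therefore

$$
\begin{aligned}
\phi^x_t&=\eta+\gamma x_{t-1}-(1+\gamma)x_t,\\
\phi^s_t&=\gamma s_{t-1}-(1+\gamma)s_t,\\
\phi^y_t&=-\frac\gamma4\sum_{i=1}^{t-2}y_i-\frac{1+\gamma}2y_t,\\
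\phi^q_t&=\frac{\gamma}{2T}\mathbf 1_{t\ge2}+\frac\gamma4\sum_{i=1}^{t-2}\Big(\frac1T-q_i\Big)-\frac{1+\gamma}2q_t .
\end{aligned}\tag{14}
$$

Let $\bar\phi_t$ be the last expression evaluated at $q_i=j(i)/T^2$ for all $i\le t$. For large $T$,

$$
\frac\gamma{8T}\le\bar\phi_{t+1}-\bar\phi_t\le\frac\gamma{2T},\qquad|\bar\phi_t|\le\gamma .
$$

Define $e_1=0$ and $e_{j+1}-e_j=(\bar\phi_{t'}+\bar\phi_{t'+1})/(2T^2)$, where $t'$ is the last iteration of phase $j$. Then $e_j=O(T^{-2})$. Comparing consecutive indices gives

$$
e_j-\bar\phi_t\,\frac j{T^2}\ \ge\ e_{j(t)}-\bar\phi_t\,\frac{j(t)}{T^2}+\frac\gamma{16T^3}\qquad\text{for }j\ne j(t). \tag{15}
$$

**Lemma 3.** *For large $T$, every solution of the main subproblem at iteration $t\le T$ of test $\pm$ has $\pi$ supported on mode $(j(t),\pm)$. In particular,*

$$
s_t=c_tw_t,\qquad y_t=\theta b_tw_t,\qquad q_t=j(t)/T^2 .
$$

*Proof.* Induct on $t$. Minimize the subproblem over the face on which $\pi$ is supported on this mode. At the restricted minimizer, (14) gives $\phi^q=\bar\phi_t$, $|\phi^s|=O(1)$ and $\|\phi^y\|=O(\sqrt T\,a)$.

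Take any feasible point, with weights $\pi$. Since $|w|\le a$, the face contains a point with the same $(x,u)$. The linearization at the first point exceeds that at the second by

$$
\sum_\omega\pi_\omega\Big[\big(\mathrm{cost}_\omega-\bar\phi_tq_\omega\big)-\Big(e_{j(t)}-\bar\phi_t\frac{j(t)}{T^2}\Big)-\phi^s(s_\omega-c_tw_\omega)-\langle\phi^y,y_\omega-\theta b_tw_\omega\rangle\Big].
$$

The bracket vanishes on the designated mode. On the other modes of the same test, it is at least $\gamma/(16T^3)-O(a)>0$ by (15). On the remaining points, it is at least $1+\gamma-\gamma/2-o(1)>0$.

Every point outside the face thus has a strictly larger linearization than the restricted minimizer. By convexity, it also has a strictly larger objective. ∎

The subproblem therefore reduces to one over the polytope $\mathcal U$ of pairs $(x,u)$ satisfying (12) and $|w|\le a$. The force on $w$ is $\phi^w_t=c_t\phi^s_t+\theta\langle b_t,\phi^y_t\rangle$. Since $\gamma\theta^2/4=1/T$, for $t\ge2$ it equals

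$$
\phi^w_t=\gamma c_tc_{t-1}w_{t-1}-(1+\gamma)\Big(c_t^2+\frac{\theta^2\|b_t\|^2}2\Big)w_t-\frac1T\sum_{i=1}^{t-2}\langle b_t,b_i\rangle w_i . \tag{16}
$$

### C.4 The fold

Call the $2^m$ odd multiples of $a$ in $[-\frac12,\frac12]$ the *centers*.

**Lemma 4.** *Each center $\bar x$ determines a sign $\sigma$ and an edge $\mathcal E$ of $\mathcal U$, parametrized by $w\in[-a,a]$, on which $x=\bar x+\sigma w$. Suppose*

$$
\phi^x-h\bar x+\sigma\phi^w=0\qquad\text{and}\qquad|\phi^w|<ha. \tag{17}
$$

*Then the minimizers of $h\sum_{k=1}^ma_ku_k-\phi^xx-\phi^ww$ over $\mathcal U$ are exactly the points of $\mathcal E$.*

*Proof.* Put $\bar u_0=\bar x$ and $\bar u_k=|\bar u_{k-1}|-a_k$. By induction, $|\bar u_k|\le a_k$, and $\bar u_k$ is an odd multiple of $a$ for $k<m$. Hence $|\bar u_k|\ge a$ for $k<m$, and $\bar u_m=0$.

Let $\sigma_k=\operatorname{sign}\bar u_{k-1}$ and $\sigma=\prod_k\sigma_k$. The slacks $\Delta_k=u_k+a_k-\sigma_ku_{k-1}$ are nonnegative on $\mathcal U$. They satisfy $u_k-\bar u_k=\sigma_k(u_{k-1}-\bar u_{k-1})+\Delta_k$, so

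$$
|w-\sigma(x-\bar x)|\le\sum_k\Delta_k .
$$

Let $\mathcal E$ be the face where all slacks vanish. On it, $x=\bar x+\sigma w$. Every $w\in[-a,a]$ occurs, because moving $\bar u_{k-1}$ by at most $a$ does not reverse its sign.

Next, $|\bar u_{k-1}|\Delta_k=(\bar u_k+a_k)(u_k+a_k)-\bar u_{k-1}u_{k-1}$. Summing over $k$ telescopes to

$$
\sum_ka_ku_k=\bar xx+\sum_k|\bar u_{k-1}|\Delta_k+\text{const}.
$$

Under (17), the function in the statement is therefore a constant plus

$$
h\sum_k|\bar u_{k-1}|\Delta_k-\phi^w\big(w-\sigma(x-\bar x)\big)\ \ge\ (ha-|\phi^w|)\sum_k\Delta_k .
$$

The left side vanishes on $\mathcal E$, and the right side is positive elsewhere. ∎

### C.5 The iterates stay on one edge

Write $\eta=(1+h)(\bar x+\sigma\xi)$, where $\bar x$ is a center and $|\xi|\le a$. In both tests, $\bar x$ is uniform over the centers, and $\xi$ is independent and uniform on $[-a,a]$. Call $\eta$ *good* if $|\xi|\le(1-\varepsilon)a$.

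**Lemma 5.** *Let $\delta$ be small enough and $T$ large enough. For every good $\eta$ and $t_1<t\le T$, the reduced subproblem has a unique solution, which lies in the relative interior of $\mathcal E$.*

*Proof.* Define $D_t=\max\{|\sigma(x_t-\bar x)-\xi|,\ |w_t-\xi|\}$.

**Initial iterations.** For $t\le t_1$, we have $b_t=0$ and $c_t=\sqrt h$. The update of $(x,s)$ is then a fixed proximal map applied to $\big((\eta,0)+\gamma(x,s)\big)/(1+\gamma)$. It contracts by the factor $\gamma/(1+\gamma)$.

Its fixed point is $(\bar x+\sigma\xi,\sqrt h\,\xi)$. Indeed, the forces there are $\phi^x=h(\bar x+\sigma\xi)$ and $\phi^w=-h\xi$, which satisfy (17). Since $t_1=\Theta(T)$ and $a=\Theta(T^{-4})$, we obtain $D_{t_1}\le\delta a$ for large $T$.

**Later iterations.** For $t>t_1$, consider a candidate on the line through $\mathcal E$, with parameter $w$. By (14) and (16), the equality in (17) reads

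$$
(1+\gamma)\Big(1+c_t^2+\frac{\theta^2\|b_t\|^2}2\Big)w
=(1+h)\xi+\gamma\sigma(x_{t-1}-\bar x)+\gamma c_tc_{t-1}w_{t-1}-\frac1T\sum_{t_1<i\le t-2}\langle b_t,b_i\rangle w_i .
$$

Let $w$ be its solution. If we substitute $\xi$ for $w$, for $\sigma(x_{t-1}-\bar x)$ and for every $w_i$, the two sides differ by

$$
\xi\Big[c_t^2+\frac1T\sum_{i=1}^{t-2}\langle b_t,b_i\rangle-h+\gamma c_t(c_t-c_{t-1})+\frac{1+\gamma}2\theta^2\|b_t\|^2\Big].
$$

Subtract the two equations and use (11). Provided $D_{t-1}\le a$ and $T\ge1/\delta$, we get

$$
|w-\xi|\le\frac\gamma{1+\gamma}D_{t-1}+\frac AT\sum_{i=t_1}^{t-1}D_i+A\delta a. \tag{18}
$$

Here $A\ge1$ depends only on $\gamma$ and the schedules, and not on $\delta$ or $N$.

Put $\Lambda=(1+\gamma)A$ and $U_t=\Lambda\delta a\,(1+\Lambda/T)^{t-t_1}\le\Lambda e^\Lambda\delta a$. Fix $\delta$ so that, for both tests,

$$
(1+2\gamma)\Lambda e^\Lambda\delta<\varepsilon\min\{1,h\}.
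$$

We show by induction that $D_t\le U_t$. This holds at $t_1$. For $t>t_1$, summing the geometric series bounds the last two terms of (18) by $U_t/(1+\gamma)$. Hence $|w-\xi|\le U_t<\varepsilon a$, and so $|w|<a$. The equality in (17) also gives

$$
\phi^w=-(1+h)\xi-\gamma\sigma(x_{t-1}-\bar x)+(1+\gamma)w .
$$

Thus $|\phi^w|\le h|\xi|+(1+2\gamma)U_t<ha$.

By Lemma 4, the candidate solves the subproblem, and every solution lies on $\mathcal E$. The objective is strictly convex along $\mathcal E$, so the solution is unique. Finally, $D_t=|w-\xi|\le U_t$, which completes the induction. ∎

### C.6 Radius, true derivative and bias

**Radius.** Let $F_1(x,s,y,q)$ be the least cost in the main factor. It is $O(1)$ in absolute value on its domain. Thanks to the corners, this domain contains $(\bar x,0,y,q)$ for every center $\bar x$ and every $(y,q)\in[-\frac12,\frac12]^3$. In particular, (1) is feasible.

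The polyhedral optimality conditions give a subgradient $\phi$ of $F_1$ at $\mu^\star=(x^\star,s^\star,0,1/T)$, with $\phi^x=\eta-x^\star$ and $\phi^s=-s^\star$. These two coordinates are $O(1)$. Apply the subgradient inequality at the corner whose signs match $(\phi^y,\phi^q)$. It yields

$$
\big(\tfrac12-\tfrac1T\big)\big(|\phi^{y^{(1)}}|+|\phi^{y^{(2)}}|+|\phi^q|\big)=O(1).
$$

The anchor has one structure and admits any force, so we can satisfy the balance equations. App. A then gives a fixed point of norm $O(1)$. Hence $R=O(1)$.

**True derivative.** For good $\eta$ and $t_1<t\le T$, we have $|x_t-p\eta|\le D_t\le a$. Since $T-t_1\ge T/2$, Eq. 6 gives

$$
|x^\star(\eta)-p\eta|\le a+R\sqrt{\gamma/T}.
$$

Each endpoint of the score interval is within $(1+h)a$ of a good score, and $\mu^\star$ is 1-Lipschitz. Therefore

$$
\mathbb E_\pm\langle\mathbf d,J\mathbf d\rangle=p_\pm+O(T^{-1/2}).
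$$

**Bias.** Couple the two tests by using the same $(\bar x,\xi)$ and the same randomness in the backward pass. With probability $1-\varepsilon$, both scores are good. Every iteration in the window has $t>\alpha T\ge t_1$, so its mode is shared by the two tests.

By Lemmas 3 and 5, both solutions then lie in the relative interior of the same edge of the main factor. This is the edge on which the slacks $\Delta_k$ vanish and $\pi$ is supported on the shared mode. Both active sets consist of its two endpoints and the anchor's only structure.

The backward pass thus receives identical inputs with probability at least $1-\varepsilon$. Since $\|g\|\le1$, the two means of $\langle\mathbf d,g\rangle$ differ by at most $2\varepsilon$. The true means differ by $\kappa+O(T^{-1/2})$. For large $T$, one of the biases is therefore at least

$$
\frac\kappa2-\varepsilon-O(T^{-1/2})\ \ge\ \frac12\sqrt{1-\frac KT}-3\varepsilon .
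$$

All scores are $O(1)$, so a single constant $\Gamma$ covers the finite list of pairs $(\alpha,\kappa)$. ∎

## D Proof of Corollary 3.2

Only the lower bound needs proof. Choose $\kappa$ so that $\sqrt{h_\pm}$ are rational; such values are dense in $(0,1)$. Round the numbers $c(j/N)$ and the coordinates of $\theta b(j/N)$ to rationals, keeping rational values unchanged and equal values equal. A fine enough rounding preserves (11). After undoing the shift by $1/2$, the variable coordinates of all structures have a common denominator $M$.

Replace each variable by a block of $M$ variables with the same score. Replace each structure by all binary vectors whose block averages equal its variable values, keeping its additionals. Multiply the costs by $M$.

The new problem is invariant under permutations within blocks, so its iterates are constant on blocks. On such points, each subproblem is $M$ times the old one. The run is therefore the old run with each coordinate repeated $M$ times. The length $L$ grows by the factor $\sqrt M$, the radius grows by at most that factor, and $\mathbb E\langle\mathbf d,J\mathbf d\rangle$ is unchanged.

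Under block averaging, the preimage of an old face is a new face. A block-constant point above the relative interior of the old face is a positive combination of all structures in this preimage. The new active sets are thus determined by the old ones, and the coupling of App. C.6 still applies. ∎

## E Proof of Proposition 4

**Regularization error.** The damped map is a $(1-\beta)$-contraction. Let $z_\beta$ be its fixed point and $\mu_\beta$ the corresponding output. Let $z^\star$ be the fixed point of $\Phi$ nearest to $z_0$. By convexity,

$$
\|z_\beta-z^\star\|^2\le(1-\beta)\|\Phi(z_\beta)-z^\star\|^2+\beta R^2 .
$$

Lemma 1 then gives $\|\mu_\beta-\mu^\star\|^2\le\gamma\beta R^2/2$. Hence the mean of $d\mu_\beta/dr$ is within $(R/L)\sqrt{2\gamma\beta}$ of $\mathbb EJ\mathbf d$.

**Affine models.** For an active set $S$, let $\Phi_S$ be the iteration that always uses formula (3) for $S$. On the affine hull of a factor's active structures, the cost is an affine function of its variables, since otherwise the local solution would not be optimal there. So $\Phi_S$ is determined by at most $d_f+1$ structures per factor, and at most $Q$ distinct maps occur.

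Each $\Phi_S$ is nonexpansive by Lemma 1. Its damped version therefore has a unique fixed point, whose output $\mu_S(r)$ is affine in $r$. The backward pass returns the slope of $\mu_{S_T}$. Apply Lemma 1 to its linear system, with $z^+=\dot z/(1-\beta)$. This gives $\|g-\mathbf d/2\|\le1/2$, so $\|g\|\le1$.

At each $r$, we have $\mu_\beta=\mu_{S'}$, where $S'$ is an active set at $z_\beta$. As $\mu_\beta$ is continuous in $r$, its derivative is the slope of $\mu_{S'}$, except at finitely many points.

**Identification error.** We have $\|\Phi(z_0)-z_0\|\le2R$, so $\|z_T-z_{T-1}\|\le2R(1-\beta)^T$. The damped versions of $\Phi$ and $\Phi_{S_T}$ both send $z_{T-1}$ to $z_T$. Their fixed points are thus both within $2Re^{-\beta T}/\beta$ of $z_{T-1}$. Their outputs agree at $z_{T-1}$ and are 1-Lipschitz in $z$. Hence

$$
\|\mu_{S_T}-\mu_{S'}\|\le\zeta:=4Re^{-\beta T}/\beta .
$$

If the slopes of two affine functions differ by $\Delta>0$ in norm, the functions are within $\zeta$ of each other on a set of length at most $2\zeta/\Delta$. Summing over at most $Q^2$ pairs gives

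$$
\int_0^L\Big\|g-\frac{d\mu_\beta}{dr}\Big\|\,dr\le2\zeta Q^2=\frac{4R}{T\log(QT)}\le\frac{8R}T .
$$

Dividing by $L$ and adding the regularization error proves the proposition. ∎
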